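# Source States Are Enough: Near-Minimax Model-based Policy Adaptation without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A source environment tells an agent which states may matter in a target environment, but not how to reach them. Existing guarantees that exploit this information either assume that the target can reproduce the source behavior or require target transitions from the source states. We prove that, given a model class $\mathcal F$ containing the target dynamics, neither is needed. Our algorithm sees only unlabeled states from an arbitrary distribution $\mu$. It competes to accuracy $\epsilon$ with every target policy whose state distribution is at most $C\mu$, using $O(kCH\log|\mathcal F|/\epsilon^2)$ target episodes of horizon $H$ and $O(CH\log|\mathcal F|/\epsilon)$ source states. Here $k$ is the number of actions, or one plus the action dimension for control-affine Gaussian dynamics. For finite action spaces both bounds are optimal up to logarithmic factors, and the episode bound remains so when resets are allowed. We also show that the model class matters: with policy and value classes closed under policy evaluation, the same problem can be easy with resets and exponentially hard without them.

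## 1. Introduction

Reinforcement learning (RL) from scratch can require a number of episodes exponential in the horizon. Policy adaptation aims to avoid this cost by using a source environment, such as a simulator or another robot. The central theoretical question is how similar the two environments must be for the source to remove the cost of exploration.

Song et al. (2020) gave a first answer. Their algorithm, PADA, learns a target model and chooses actions that imitate each source transition. Its guarantee requires *adaptability*: every source transition can be matched in total variation by some target action. The matching errors add up over the horizon, so a small persistent mismatch makes the bound vacuous. The guarantee also cannot exceed the value of the source policy.

A much weaker notion of similarity is *coverage*: some good target policy visits no set of states more than $C$ times as often as the source does. Coverage is known to suffice when the target can be *reset* to source states (Kakade & Langford, 2002; Bagnell et al., 2003; Ross & Bagnell, 2012), which physical systems rarely allow. Song et al. (2024) removed resets by assuming that the state distribution is *admissible*, meaning that some policy generates it in the target. A change of dynamics generally destroys this property. They gave evidence that without admissibility the problem is exponentially harder than with resets, and noted that this evidence is not an information-theoretic lower bound.

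In this paper we determine the sample complexity of the model-based problem up to logarithmic factors, with neither resets nor admissibility.

- **Coverage of one policy suffices** (Theorem 1). Most source states may be unreachable, and the learner may spend most of its time in states that the source never visits. We make no rank, eluder-dimension or coverability assumption.
- **The rates are nearly optimal** in target episodes and in source states, and resets improve the minimax number of episodes by at most a logarithmic factor (Theorem 2).
- **The suspected exponential gap does occur in a value-based setting** (Theorem 3).

The main idea is to use source states to change the learner's *weights on models*, although these states carry no transition data. The learner explores where its models disagree. This can fail when the true model has tiny weight, because its disagreement with the others goes unnoticed. We therefore increase the weight of every model that has unnoticed disagreement at a sampled source state. At any one state, such models have small total weight, so the increase is cheap. If the learner is missing a good covered policy, the true model benefits repeatedly, and its weight grows geometrically.

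Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithm and its guarantee, and Section 5 gives the lower bounds. Proofs are in the appendices.

## 2. Related Work

**Imitation and Online Adaptation.** Under adaptability, Song et al. (2020) obtain statistical error $O(HA/\sqrt T)$ after $T$ batches with $A$ actions. For Lipschitz dynamics with $n$-dimensional actions, their rate is $T^{-1/(2n+2)}$. Sun et al. (2019b) imitate state-only demonstrations produced in the target itself. Wagenmaker et al. (2024) transfer exploration policies between low-rank MDPs with uniformly close transitions. Li & Zhang (2026) adapt a pretrained value function under gap and eluder conditions. We need no relation between source and target transitions.

**Learning with a Covering Distribution.** Model-based methods compete with covered policies when given target transitions from the covering distribution (Ross & Bagnell, 2012; Uehara & Sun, 2022; Vemula et al., 2023). Hybrid RL also uses such transitions (Song et al., 2023), and policy finetuning uses a covering policy that runs in the target (Xie et al., 2021). The closest work is Song et al. (2024). It has our access model, but assumes admissibility and uses policy and value classes instead of a model class. Krishnamurthy et al. (2025) and Li (2026) study the power of resets when only a policy class is given.

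**Model-based Reinforcement Learning.** General guarantees for exploration depend on quantities such as witness rank (Sun et al., 2019a) or coverability (Xie et al., 2023; Amortila et al., 2024). Coverability requires one distribution to cover all the policies under consideration. Such results do not imply ours: Theorem 2(b) includes problems with $C=1$ that need exponentially many episodes without source states. Sun et al. (2019a) also separate model-based from model-free learning, in a different setting.

**Techniques.** Disagreement bonuses are used by Pathak et al. (2019) and Henaff (2019), who also suggests encouraging disagreement on unseen inputs. Zanette et al. (2021) design exploration from unlabeled contexts in linear bandits. Our potential argument follows optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022), which favors models of high optimal value. The additive form of our update is related to Soft-Bayes (Orseau et al., 2017). The new ingredients are the reweighting by uncovered error at source states and the bonus that goes with it.

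## 3. Preliminaries

We consider MDPs with horizon $H$ and layered state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$. After step $H$, every transition leads to a terminal state $s_{H+1}$. The target has action space $\mathcal A$, unknown dynamics $f^{(t)}$, and an initial distribution that need not be known. The reward $R:\mathcal S\to[0,1]$ is known, and $\sum_hR(s_h)\le1$ almost surely under every policy in the target.

Policies may be randomized and history-dependent. We write $\mathbb E_\pi$ for expectation in the target, $J(\pi)=\mathbb E_\pi\sum_hR(s_h)$ for the value, and $d_\pi=\frac1H\sum_h\mathbb P_\pi(s_h\in\cdot)$ for the average state distribution.

The total variation distance is $\|p-p'\|=\sup_E|p(E)-p'(E)|$, and $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\|p-p'\|\le\mathrm{Hel}(p,p')$. We abbreviate $f(\cdot|s,a)$ to $f(s,a)$, write $|\cdot|$ for the Euclidean norm, and set $x_+=\max\{x,0\}$. As usual, all functions and selections are assumed measurable, and the maxima over actions in planning are assumed attained.

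## 4. Policy Adaptation with Source States

### 4.1 Basic Definitions

The learner can run target episodes from the initial distribution. It can also draw independent states from a *source distribution* $\mu$ on $\mathcal S$. The basic example is the average state distribution of a source policy in a source environment. However, $\mu$ is arbitrary: it may mix many simulators or contain added noise. Its density is unknown.

We want to compete with every policy satisfying $d_\pi\le C\mu$. We use a slightly stronger benchmark, which lets the comparator give up on part of its trajectories.

**Definition 1 (Best Covered Value).** A *stopped policy* is a policy together with indicators $I_1\ge\dots\ge I_H$ in $\{0,1\}$, where $I_h$ is chosen, possibly at random, upon seeing $s_h$. Let $J_C^\star$ be the supremum of $\mathbb E\sum_hI_hR(s_h)$ over stopped policies in the target that satisfy
$$\frac1H\sum_{h=1}^H\mathbb P(I_h=1,\ s_h\in\cdot)\le C\mu .$$

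If $d_\pi\le C\mu$, then $J^\star_C\ge J(\pi)$. More generally, stopping at $s$ with probability $(1-C\mu(s)/d_\pi(s))_+$ shows that $J_C^\star\ge J(\pi)-H\int(d_\pi-C\mu)_+$ for every $\pi$.

The learner has a finite class $\mathcal F$ of transition models, with $|\mathcal F|\ge2$. It compares two models through a known discrepancy $D_{f,g}(s,a)\in[0,1]$ satisfying
$$\|f(s,a)-g(s,a)\|\le D_{f,g}(s,a)\le\mathrm{Hel}\big(f(s,a),g(s,a)\big).\tag{1}$$
Total variation itself is always a valid choice.

### 4.2 Algorithm

The algorithm keeps a distribution $q_e$ on $\mathcal F$ in episode $e$. It plans in the mean model $\bar f_e=\mathbb E_{f\sim q_e}f$ with the bonus
$$b_e(s,a)=\max\Big\{b\in[0,1]:\ \mathbb E_{f,g\sim q_e}\min\{D_{f,g}(s,a)^2,\,b\}\ge\alpha b\Big\},\tag{2}$$
where $f$ and $g$ are independent. The left side of the inequality is continuous and concave in $b$ and vanishes at $0$. Hence, within $[0,1]$, the inequality holds exactly on $[0,b_e(s,a)]$.

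With $V_e(s_{H+1})=0$, define
$$Q_e(s,a)=\min\Big\{1,\ R(s)+b_e(s,a)+\mathbb E_{s'\sim\bar f_e(s,a)}V_e(s')\Big\},\qquad V_e(s)=\max_aQ_e(s,a).\tag{3}$$

The bonus is not a confidence bound, and it can be far smaller than the error of $\bar f_e$. If the truth were $f$, the *uncovered error* at $s$ would be
$$u_e(f,s)=\sup_a\big(\|f(s,a)-\bar f_e(s,a)\|-b_e(s,a)\big)_+\in[0,1].\tag{4}$$
This quantity can be computed without visiting $s$.

> **Algorithm 1: Policy Adaptation with Source States**
>
> **Require:** a prior $q_1$ with full support on $\mathcal F$, and parameters $\alpha,\eta\in(0,1]$.
>
> For $e=1,\dots,T$:
>
> 1. Let $\pi_e$ be greedy with respect to $Q_e$.
> 2. Run $\pi_e$ for one target episode. Set $L_e(f)=\prod_h\sqrt{f(s_{h+1}|s_h,a_h)}$ and $\bar L_e=\mathbb E_{f\sim q_e}L_e(f)$.
> 3. With probability $\eta$, draw $x\sim\mu$ and set $U_e(f)=u_e(f,x)$. Otherwise set $U_e\equiv0$.
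> 4. Update $q_{e+1}(f)\propto q_e(f)\big(1+L_e(f)/\bar L_e+U_e(f)\big)$.
>
> **Output:** $\hat\pi$ drawn uniformly from $\pi_1,\dots,\pi_T$.

Densities are taken with respect to a common dominating kernel. If $\bar L_e=0$, the ratio in step 4 is set to $1$.

### 4.3 Analysis

Our only structural assumption concerns the dependence on the action at a single state.

**Assumption 1 (Action Dimension).** For each state $s$ there are a map $\phi_s:\mathcal A\to\mathbb R^k$ and matrices $B_{f,g,s}$ such that $D_{f,g}(s,a)=\min\{1,|B_{f,g,s}\,\phi_s(a)|\}$.

**Remark 1.** Every model class with $A$ actions satisfies this assumption with $k=A$. Take $D$ to be total variation, $\phi_s(a)$ the $a$-th basis vector, and $B_{f,g,s}$ diagonal.

To allow misspecification, define
$$\zeta(f)=\sup_\pi\mathbb E_\pi\sum_h\|f(s_h,a_h)-f^{(t)}(s_h,a_h)\|.$$

**Theorem 1 (Main Theorem).** *Let Assumption 1 hold, and fix $C\ge1$ and $\epsilon\in(0,1]$. Run Algorithm 1 with $\alpha=\epsilon/(10kCH)$ and $\eta=\epsilon/(240k)$. For every target, every $\mu$, every $T$ and every $f^\circ\in\mathcal F$,*
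$$\mathbb E\big(J_C^\star-J(\hat\pi)\big)_+\le0.52\,\epsilon+\frac{1200\,kCH}{\epsilon}\left(\frac{\log(1/q_1(f^\circ))}{T}+2\zeta(f^\circ)\right).$$
*In particular, if $f^{(t)}\in\mathcal F$ and $q_1$ is uniform, the left side is at most $\epsilon$ after*
$$T=\left\lceil\frac{2500\,kCH\log|\mathcal F|}{\epsilon^2}\right\rceil$$
*target episodes. The expected number of source states drawn is then at most $11\,CH\log|\mathcal F|/\epsilon$.*

The proof is in Appendix A. Since $\hat\pi$ is a uniformly chosen iterate, the theorem also bounds the average regret during adaptation.

**Remark 2.** An infinite class can be replaced by a finite cover containing a model with $\zeta=O(\epsilon^2/(kCH))$, which gives error $O(\epsilon)$. For error $O(\epsilon)$ with probability $1-\delta$, apply Markov's inequality to $O(\log(1/\delta))$ independent runs and select among their outputs by rollouts.

The first corollary specializes the theorem to the setting of Song et al. (2020).

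**Corollary 1 (Adaptable Environments).** *Let a deterministic source policy $\pi^{(s)}$ have value $J^{(s)}$ and average state distribution $\mu$ under dynamics $f^{(s)}$. Assume that the source and target share the initial distribution and the normalized reward. Suppose that at each state $s$ some target action $a$ satisfies $\|f^{(t)}(s,a)-f^{(s)}(s,\pi^{(s)}(s))\|\le\epsilon_s$. If $f^{(t)}\in\mathcal F$ and there are $A$ actions, then $O(AH\log|\mathcal F|/\epsilon^2)$ episodes give*
$$\mathbb EJ(\hat\pi)\ge J^{(s)}-H\,\mathbb E_{s\sim\mu}\epsilon_s-\epsilon .$$

This is a reward guarantee of the kind proved for PADA, obtained without access to $f^{(s)}$ or $\pi^{(s)}$. Unlike PADA, our algorithm uses the reward and does not try to match trajectories.

**Remark 3.** Coverage is much weaker than adaptability. Take a perfectly adaptable pair and append an irrelevant bit to the state. Redraw it at every step, with mean $1/2$ in the source and $2/3$ in the target. Each nonterminal transition now has matching error at least $1/6$, so the adaptability bound is vacuous for long horizons. Theorem 1 still attains the source value, with $C=4/3$.

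**Corollary 2 (Continuous Action Space).** *Let $\mathcal A\subseteq\mathbb R^n$ and $f(s,a)=\mathcal N\big(m_f(s)+G_f(s)a,\ \Sigma(s)\big)$ for $f\in\mathcal F$. Here $m_f$, $G_f$ and $\Sigma\succ0$ are arbitrary functions of the state. Then Theorem 1 holds with $k=n+1$.*

Song et al. (2020) also asked for a theory combining domain randomization with online adaptation. Randomization enters Theorem 1 through both $q_1$ and $\mu$. The following consequence complements the bounds of Chen et al. (2022), and depends only on where *optimal* policies go.

**Corollary 3 (Domain Randomization).** *Let Assumption 1 hold and $f^{(t)}\in\mathcal F$. For each $f\in\mathcal F$, let $d_f$ be the average state distribution of an optimal policy of $f$, simulated in $f$ from the target's initial distribution. Put $C_{\mathcal F}=\int\max_fd_f$ and $\mu=\max_fd_f/C_{\mathcal F}$. Then $O(kC_{\mathcal F}H\log|\mathcal F|/\epsilon^2)$ episodes give $\mathbb EJ(\hat\pi)\ge\sup_\pi J(\pi)-\epsilon$.*

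## 5. Lower Bounds

### 5.1 Target Episodes and Source States

A learner *succeeds* on a family of problems if $\mathbb E[J_C^\star-J(\hat\pi)]\le\epsilon$ on every member. It may output any policy. In both families below, $f^{(t)}\in\mathcal F$.

**Theorem 2 (Near-Optimality).** *Let $\epsilon\le1/16$ and let $d\ge1$ be an integer.*

*(a) For $A\ge2$, $C\ge4$ and $H\ge4\log_2C$, there is a family with $A$ actions and $\log|\mathcal F|=\Theta(d\log(ACH))$ on which every successful learner needs*
$$T=\Omega\!\left(\frac{ACH\log|\mathcal F|}{\epsilon^2\log(ACH)}\right)$$
*episodes. This holds even if the learner knows $\mu$ and may start each episode at any state.*

*(b) For $C\ge1$ and integers $3\le j\le H-2$, there is a family with two actions and $|\mathcal F|=2^{dj}$ with the following property. Every successful learner that uses fewer than $2^{j-2}$ episodes draws, on some member, at least*
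$$\frac{CH\log_2|\mathcal F|}{16\,j^2\epsilon}$$
*source states in expectation.*

Take $j=\lceil\log_2(T+1)\rceil+2$ in (b), which is allowed unless $T$ is exponential in $H$. The number of source states in Theorem 1 is then optimal up to a factor $O(\log^2T)$.

### 5.2 Learning without a Model Class

Suppose the learner is instead given a policy class $\Pi=\prod_h\Pi_h$ and value classes $\mathcal Q_1,\dots,\mathcal Q_H$. Call these classes *complete* if $R\in\mathcal Q_H$ and, for all $h<H$, $\pi\in\Pi$ and $Q\in\mathcal Q_{h+1}$, the function
$$(s,a)\mapsto R(s)+\mathbb E_{s'\sim f^{(t)}(s,a)}Q(s',\pi(s'))$$
belongs to $\mathcal Q_h$. Complete classes contain the action-value function of every $\pi\in\Pi$.

**Theorem 3 (Exponential Separation).** *For every $n\ge1$ there is a family of targets with two actions and horizon $H=2n+2$. Its members share a known distribution $\mu$ and known classes with $|\Pi_h|,|\mathcal Q_h|\le H2^n$, and the following hold.*

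1. *In every member the classes are complete, and some $\pi\in\Pi$ has $J(\pi)=1$ and $d_\pi\le4\mu$.*
2. *With $O(n+\log(1/\delta))$ resets to $\mu$ conditioned on a chosen layer, a learner finds this policy with probability at least $1-\delta$.*
3. *Without resets, every learner using at most $(4/3)^n/32-1$ episodes has $\mathbb EJ(\hat\pi)<3/4$ on some member.*

This is an information-theoretic separation of the kind suggested by Song et al. (2024). It does not address their assumption that the action-value functions of *all* deterministic policies are realizable.

## 6. Conclusion

With a model class, unlabeled source states that cover one good target policy suffice for adaptation. For finite action spaces, the minimax number of episodes is the same as with resets, up to a logarithmic factor. Classes closed under policy evaluation do not give such a guarantee.

These results are statistical. Algorithm 1 plans in one model per episode, but it stores a weight for every model. Two natural open problems are to implement it with a maximum likelihood oracle alone and to handle models that are accurate only under $\mu$.

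## Appendix A. Detailed Analysis of Algorithm 1 (Proof of Theorem 1)

Fix $f^\circ\in\mathcal F$ and write $\zeta=\zeta(f^\circ)$. In Lemmas 1–5 we condition on everything before episode $e$ and drop the index $e$ where convenient.

Let $\mathbb E^\circ$ denote expectation when $\pi_e$ runs in the model $f^\circ$ from the target's initial distribution. Coupling the transitions one at a time shows that this trajectory law is within total variation $\zeta$ of the trajectory law of $\pi_e$ in the target.

With $Z_f=L(f)/L(f^\circ)$, define two nonnegative measures of progress:
$$G=\mathbb E_{f\sim q}\,2\big(1-\mathbb E^\circ Z_f\big),\qquad X=\mathbb E_{s\sim\mu}\,u(f^\circ,s).$$
Here $G$ is the mean squared Hellinger distance between the trajectory laws under $f$ and $f^\circ$. We show that $G$ and $X$ bound the regret, and that both increase the weight of $f^\circ$.

The first lemma shows that reweighting at a source state is cheap. Its proof uses a log-determinant argument in the style of Kiefer & Wolfowitz (1960) and Maronna (1976).

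**Lemma 1 (Average Uncovered Error).** *For every state $s$, $\ \mathbb E_{f\sim q}u(f,s)\le\frac54k\alpha$.*

*Proof.* Suppress $s$, and let $\omega=(f,g)\sim q\otimes q$. By (1) and convexity,
$$\mathbb E_fu(f)\le\mathbb E_\omega\sup_a(D_\omega(a)-b(a))_+ .$$
It therefore suffices to fix an arbitrary action $a_\omega$ for each of the finitely many $\omega$ and to bound $\mathbb E_\omega(D_\omega(a_\omega)-b(a_\omega))_+$.

For $\lambda>0$, minimize
$$\mathbb E_\omega\log\big(1+\operatorname{tr}(B_\omega MB_\omega^\top)\big)+\lambda\operatorname{tr}M-\alpha\log\det M$$
over positive definite $k\times k$ matrices $M$. The objective tends to infinity when any eigenvalue tends to $0$ or $\infty$, so a minimizer exists. With $\ell_\omega=\operatorname{tr}(B_\omega MB_\omega^\top)$, the minimizer satisfies
$$\alpha M^{-1}=\lambda I+\mathbb E_\omega\frac{B_\omega^\top B_\omega}{1+\ell_\omega}.\tag{5}$$
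Multiplying by $M$ and taking traces gives $\mathbb E_\omega\frac{\ell_\omega}{1+\ell_\omega}\le k\alpha$.

Let $\beta(a)=\phi(a)^\top M^{-1}\phi(a)$ and $\tilde\beta(a)=\min\{1,\beta(a)\}$. By Cauchy–Schwarz, $|B_\omega\phi(a)|^2\le\ell_\omega\beta(a)$, so $|B_\omega\phi(a)|\le\beta(a)+\ell_\omega/4$. Consequently
$$\mathbb E_\omega\big(D_\omega(a_\omega)-\tilde\beta(a_\omega)\big)_+\le\mathbb E_\omega\min\{1,\ell_\omega/4\}\le\frac54\,\mathbb E_\omega\frac{\ell_\omega}{1+\ell_\omega}\le\frac54k\alpha.\tag{6}$$

It remains to compare $\tilde\beta$ with $b$. Equation (5) and the same Cauchy–Schwarz bound give
$$\alpha\beta(a)\le\lambda|\phi(a)|^2+\mathbb E_\omega\min\{|B_\omega\phi(a)|^2,\beta(a)\}.$$
Dividing by $\beta(a)$ when it exceeds $1$, we obtain in all cases
$$\alpha\tilde\beta(a)\le\lambda|\phi(a)|^2+\mathbb E_\omega\min\{D_\omega(a)^2,\tilde\beta(a)\}.$$
Let $\lambda\to0$ along a subsequence on which all the numbers $\tilde\beta(a_\omega)$ converge. Each limit satisfies the inequality in (2), so it is at most $b(a_\omega)$. Passing to the limit in (6) proves the lemma. ∎

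The next lemma shows that optimism fails only through the uncovered error under $\mu$. This is the only use of coverage.

**Lemma 2 (Approximate Optimism).** $J_C^\star-\mathbb EV(s_1)\le CHX+\zeta$.

*Proof.* Run in the target a stopped policy that is feasible in Definition 1. Let $\mathcal H_h$ be the history through $(s_h,I_h,a_h)$, and define
$$W_h=\mathbb E\Big[\sum_{j\ge h}I_jR(s_j)\,\Big|\,\mathcal H_h\Big]\in[0,I_h],\qquad Y_h=(W_h-V(s_h))_+ ,$$
so that $Y_{H+1}=0$.

If $I_h=0$ or $Q(s_h,a_h)=1$, then $Y_h=0$. Otherwise the clipping in (3) is inactive. Since $V(s_h)\ge Q(s_h,a_h)$ and $0\le V\le1$, we then have
$$W_h-V(s_h)\le\mathbb E[W_{h+1}-V(s_{h+1})\mid\mathcal H_h]+\|f^{(t)}(s_h,a_h)-\bar f(s_h,a_h)\|-b(s_h,a_h).$$
In all cases, the triangle inequality and (4) give
$$Y_h\le\mathbb E[Y_{h+1}\mid\mathcal H_h]+I_h\,u(f^\circ,s_h)+\|f^{(t)}(s_h,a_h)-f^\circ(s_h,a_h)\|.$$
Take expectations and sum over $h$. Feasibility gives $\mathbb E\sum_hI_hu(f^\circ,s_h)\le CHX$. Hence $\mathbb EW_1-\mathbb EV(s_1)\le\mathbb EY_1\le CHX+\zeta$. Now take the supremum over feasible stopped policies. ∎

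We next relate one-step disagreement to $G$. Along a trajectory, put
$$\delta_{f,h}=\mathrm{Hel}\big(f(s_h,a_h),f^\circ(s_h,a_h)\big),\qquad \kappa_f=\min\Big\{1,\sum_h\delta_{f,h}^2\Big\}.$$

**Lemma 3 (Trajectory Information).** $\mathbb E_{f\sim q}\mathbb E^\circ\kappa_f\le3G$.

*Proof.* Fix $f$. Let $Z_h$ be the square root of the likelihood ratio of $f$ to $f^\circ$ over the first $h-1$ transitions, so $Z_1=1$ and $Z_{H+1}=Z_f$. Under $\mathbb E^\circ$, given the history through $(s_h,a_h)$, the conditional mean of $Z_{h+1}$ is $Z_h(1-\delta_{f,h}^2/2)$. In particular, the conditional mean of $Z_f$ is at most $Z_h$.

Writing $\gamma=2(1-\mathbb E^\circ Z_f)$, we get
$$\gamma=\sum_h\mathbb E^\circ[Z_h\delta_{f,h}^2]\ge\sum_h\mathbb E^\circ[Z_f\delta_{f,h}^2]\ge\mathbb E^\circ[Z_f\kappa_f].$$
Also $\mathbb E^\circ Z_f^2\le1$, so $\mathbb E^\circ(1-Z_f)^2\le\gamma$. Since $1\le2Z_f+(1-Z_f)^2$ and $0\le\kappa_f\le1$, we have $\kappa_f\le2Z_f\kappa_f+(1-Z_f)^2$. Thus $\mathbb E^\circ\kappa_f\le3\gamma$. Average over $f$. ∎

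The learner's own states need not be covered by $\mu$. The definition of the bonus ensures that any bonus it collects is paid for by information.

**Lemma 4 (Cost of Optimism).** *If $\alpha\le1/H$, then $\mathbb EV(s_1)-J(\pi_e)\le30G/\alpha+2H\alpha+3\zeta$.*

*Proof.* Along a trajectory of $\pi_e$, write
$$b_h=b(s_h,a_h),\qquad c_h=b_h+\|\bar f(s_h,a_h)-f^\circ(s_h,a_h)\|,\qquad S=\min\Big\{1,\sum_hc_h\Big\}.$$
By (3),
$$V(s_h)\le R(s_h)+c_h+\|f^\circ(s_h,a_h)-f^{(t)}(s_h,a_h)\|+\mathbb E_{s'\sim f^{(t)}(s_h,a_h)}V(s').$$
Let $\tau$ be the first $h$ with $c_1+\dots+c_h>1$, or $H+1$ if there is none. The event $\{h<\tau\}$ is determined before $s_{h+1}$ is drawn. Summing over $h<\tau$ and taking expectations in the target therefore gives
$$\mathbb EV(s_1)\le J(\pi_e)+\zeta+\mathbb E_{\pi_e}\Big[\sum_{h<\tau}c_h+V(s_\tau)\Big].$$
Both terms in the bracket are at most $S$, since $V(s_\tau)\le\mathbf 1\{\tau\le H\}$. As $0\le S\le1$, changing the trajectory law yields
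$$\mathbb EV(s_1)-J(\pi_e)\le2\,\mathbb E^\circ S+3\zeta.\tag{7}$$

We bound $S$ on each trajectory. Choose $b_h'\in[0,b_h]$ with $\sum_hb'_h=\min\{1,\sum_hb_h\}$. Each $b_h'$ satisfies the inequality in (2), so
$$\alpha\sum_hb'_h\le\mathbb E_{f,g}\sum_h\min\{D_{f,g}(s_h,a_h)^2,b_h'\}\le\mathbb E_{f,g}\min\Big\{1,\sum_hD_{f,g}(s_h,a_h)^2\Big\}\le4\,\mathbb E_f\kappa_f .$$
The last step uses $D_{f,g}(s_h,a_h)^2\le2\delta_{f,h}^2+2\delta_{g,h}^2$, which follows from (1).

Moreover, for every $f$,
$$\sum_h\|f(s_h,a_h)-f^\circ(s_h,a_h)\|\le H\alpha+\kappa_f/\alpha .$$
If $\kappa_f<1$, this follows from $\delta_{f,h}\le\alpha+\delta_{f,h}^2/\alpha$. If $\kappa_f=1$, it follows from $H\le1/\alpha$.

By convexity of total variation, these two bounds give $S\le H\alpha+5\,\mathbb E_f\kappa_f/\alpha$. Substitute this into (7) and apply Lemma 3. ∎

**Lemma 5 (Growth of the Weight).**
$$\mathbb E\log\frac{q_{e+1}(f^\circ)}{q_e(f^\circ)}\ge\frac G4+\frac{\eta X}5-\frac32\zeta-\frac58\eta k\alpha .$$

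*Proof.* Let $\psi(y)=\max\{-1,(1-1/y)/2\}$, with $\psi(0)=-1$. Then $\psi$ takes values in $[-1,1/2]$. We claim that for $y\ge0$ and $w\in[0,1]$,
$$\log\frac{1+y+w}2\ge\psi(y)+\frac w5.\tag{8}$$
First, $\log\frac{1+y}2\ge\psi(y)$, because $\log\frac{1+y}2\ge-\log2$ and $\log\frac{1+y}2\ge\frac12\log y\ge\frac12(1-1/y)$. For $y\le3$, add the inequality $\log(1+\frac w{1+y})\ge\log(1+\frac w4)\ge\frac w5$. For $y>3$, the left side of (8) is at least $\log2+\log(1+\frac w4)\ge\frac12+\frac w5$. This proves (8).

The normalizer in step 4 is $2+\bar U$, where $\bar U=\mathbb E_{f\sim q}U(f)$. With $y=L(f^\circ)/\bar L$, inequality (8) gives
$$\log\frac{q_{e+1}(f^\circ)}{q_e(f^\circ)}\ge\psi(y)+\frac{U(f^\circ)}5-\frac{\bar U}2 .$$
Under $\mathbb E^\circ$ we have $1/y=\mathbb E_fZ_f$ almost surely, so $\mathbb E^\circ\psi(y)\ge G/4$. The range of $\psi$ has length $3/2$, so in the target $\mathbb E\psi(y)\ge G/4-\frac32\zeta$. Finally, $\mathbb EU(f^\circ)=\eta X$, and $\mathbb E\bar U\le\frac54\eta k\alpha$ by Lemma 1. ∎

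*Proof of Theorem 1.* Sum Lemma 5 over episodes and use $q_{T+1}(f^\circ)\le1$:
$$\frac1T\sum_e\mathbb E\Big[\frac{G_e}4+\frac{\eta X_e}5\Big]\le\frac{\log(1/q_1(f^\circ))}T+\frac32\zeta+\frac58\eta k\alpha.\tag{9}$$
The parameters satisfy $\alpha\le1/H$ and $\eta=CH\alpha/24$. Adding Lemmas 2 and 4 therefore gives
$$\big(J_C^\star-J(\pi_e)\big)_+\le\frac{120}\alpha\Big(\frac{G_e}4+\frac{\eta X_e}5\Big)+2H\alpha+4\zeta .$$
We may take the positive part because the right side is nonnegative. Averaging over $e$ and applying (9) yields
$$\mathbb E\big(J_C^\star-J(\hat\pi)\big)_+\le\frac{120}\alpha\Big(\frac{\log(1/q_1(f^\circ))}T+2\zeta\Big)+75\eta k+2H\alpha .$$
Here $120/\alpha=1200kCH/\epsilon$, $75\eta k=0.3125\epsilon$ and $2H\alpha\le0.2\epsilon$. This proves the first claim.

For the second claim, take $f^\circ=f^{(t)}$, so that $\zeta=0$. The stated $T$ makes the first term at most $0.48\epsilon$. The expected number of source states is $\eta T\le11CH\log|\mathcal F|/\epsilon$. ∎

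### A.1 Proofs of the Corollaries

*Proof of Corollary 1.* At $s$, play the matching action $a$, and write $p=f^{(t)}(s,a)$ and $p'=f^{(s)}(s,\pi^{(s)}(s))$. On reaching $s'$, continue with probability $\min\{1,p'(s')/p(s')\}$, and otherwise stop. The surviving process has sub-probability kernel $\min\{p,p'\}$.

This is also the kernel of the source chain killed with probability at most $\epsilon_s$ on leaving $s$. Hence the stopped policy is feasible for $C=1$. Its value is at least $J^{(s)}$ minus the probability that the source chain is killed, which is at most $H\,\mathbb E_\mu\epsilon_s$. Apply Theorem 1 with $k=A$. ∎

*Proof of Corollary 2.* Take $\phi_s(a)=(1,a)$ and
$$B_{f,g,s}=(2\pi)^{-1/2}\,\Sigma(s)^{-1/2}\big[\,m_f(s)-m_g(s),\ \ G_f(s)-G_g(s)\,\big].$$
If $x$ is the Mahalanobis distance between the two means, then $D=\min\{1,x/\sqrt{2\pi}\}$. The total variation distance equals $\mathbb P(|\mathcal N(0,1)|\le x/2)$, which is at most $D$.

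The squared Hellinger distance is $2(1-e^{-x^2/8})$. As a function of $x^2$ it is increasing and concave, vanishes at $0$, and exceeds $1$ at $x^2=2\pi$. It is therefore at least $D^2$. Thus (1) and Assumption 1 hold. ∎

*Proof of Corollary 3.* An optimal target policy has state distribution $d_{f^{(t)}}\le C_{\mathcal F}\mu$. Apply Theorem 1 with $C=C_{\mathcal F}$. ∎

## Appendix B. Proofs of the Lower Bounds

All constructions use absorbing states *win* and *lose*. The only reward is $1$, paid at *win* in layer $H$. We write $\mu_h$ for $\mu$ conditioned on layer $h$. Each layer has mass $1/H$ under $\mu$.

### B.1 Target Episodes (Proof of Theorem 2(a))

The construction uses independent copies of a tree with waiting states, a device of Domingues et al. (2021). Put $j=\lfloor\log_2(C/2)\rfloor$ and $\Delta=4\epsilon\le1/4$.

An episode starts in a uniform context $x\in\{1,\dots,d\}$. The parities of the first $j$ actions select one of $2^j$ lanes. At each step $j+1,\dots,H-1$, action $0$ waits in the lane, and any other action *pulls an arm*, which leads to *win* or *lose*. An arm is a triple (lane, step, nonzero action). Each context thus has
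$$K=2^j(A-1)(H-1-j)$$
arms, where $\max\{12,\,3ACH/32\}\le K\le ACH$.

In context $x$, one arm $\theta_x$ wins with probability $\frac12+\Delta$, and the others win with probability $\frac12$. The class $\mathcal F$ consists of all $K^d$ choices of $\theta$.

Let $\mu_h$ put mass $1/4$ on each of *win* and *lose*, and spread the rest uniformly over the at most $d2^j$ other states of layer $h$. Each of those states is visited with probability at most $1/d$. Hence every policy has $d_\pi\le C\mu$, and $J_C^\star=\frac12+\Delta$. The distribution $\mu$ does not depend on $\theta$.

Draw $\theta$ uniformly and suppose $T\le dK/(700\Delta^2)$. Let $p_x(i)$ be the probability that the output policy pulls arm $i$ in context $x$. It depends only on that policy, and $\sum_ip_x(i)\le1$. Moreover,
$$J(\hat\pi)\le\frac12+\frac\Delta d\sum_xp_x(\theta_x).$$

Fix $x$ and the other coordinates of $\theta$. Consider a truncated learner that aborts just before exceeding $8T/d$ pulls in context $x$, and in that case outputs a policy that never pulls. Let $P_i$ be its law when $\theta_x=i$, and $P_0$ its law when context $x$ has no special arm. Let $N_i$ count its pulls of arm $i$ in context $x$. The chain rule gives
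$$\mathrm{KL}(P_0\|P_i)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_i\le\tfrac83\Delta^2\,\mathbb E_0N_i .$$
By the Pinsker and Jensen inequalities,
$$\frac1K\sum_i\mathbb E_ip_x(i)\le\frac1K+\sqrt{\frac{4\Delta^2}{3K}\cdot\frac{8T}d}\le\frac1{12}+\frac18 .$$

An episode contains at most one pull, wherever it starts. The original learner therefore exceeds $8T/d$ pulls in at most $d/8$ contexts. Removing the truncation adds at most $1/8$ to the average over $x$, so $\mathbb E\frac1d\sum_xp_x(\theta_x)\le\frac12$. The expected suboptimality is then at least $\Delta/2=2\epsilon$.

Success thus requires $T>dK/(700\Delta^2)$. Since $d=\log|\mathcal F|/\log K$, this is the claimed bound. ∎

### B.2 Source States (Proof of Theorem 2(b))

There are $d$ deterministic binary trees of depth $j$. An episode starts at each root with probability $4\epsilon/d$, and otherwise at *lose*. In tree $x$, one leaf $\theta_x$ leads to *win* and the others lead to *lose*. The class $\mathcal F$ consists of all $2^{dj}$ choices of $\theta$.

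Let $\pi^\star$ be optimal. Let $\mu$ be the mixture of $d_{\pi^\star}$, with weight $1/C$, and the uniform distribution on the *lose* states. Then $J_C^\star=4\epsilon$.

Draw $\theta$ uniformly. Suppose the learner uses $T<2^{j-2}$ episodes and, on every member, at most $N=dCH/(16j\epsilon)$ source states in expectation. Fix $x$, and call a source state *revealing* if it is a non-root node of tree $x$. Each draw is revealing with probability $p=4\epsilon j/(dCH)$. A revealing draw therefore occurs with probability at most $pN=1/4$. The law of a non-revealing draw does not depend on $\theta_x$.

Append one episode in which the output policy starts at root $x$. Compare this run with an auxiliary run in which tree $x$ has no winning leaf and which halts at the first revealing draw. The auxiliary run is independent of $\theta_x$ and visits at most $T+1$ leaves. The two runs can be coupled to agree until a revealing draw occurs or leaf $\theta_x$ is visited.

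Hence the output policy reaches $\theta_x$ with probability at most $1/4+(T+1)2^{-j}\le1/2$. This holds for every $x$, so $\mathbb EJ(\hat\pi)\le2\epsilon$ and the learner does not succeed. Substituting $d=\log_2|\mathcal F|/j$ into $N$ gives the claim. ∎

### B.3 Exponential Separation (Proof of Theorem 3)

The construction carries $2^n$ candidate outcomes in the state. Their conditional means evolve in a known way, which gives completeness. A hidden bit determines whether they remain informative. We hide this bit with a random decoder, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025).

**Construction.** Let $m=2^n$ and $\mathcal A=\{0,1\}$. A state in layer $h\le2n+1$ is a triple $(v,\sigma,\xi)$, with $v\in\{-1,0,1\}^m$, $\sigma\in\{0,1\}^m$ and a *tag* $\xi\in\{1,\dots,4^n\}$. A target is specified by an index $\theta\in\{1,\dots,m\}$ and a map $z$ that labels half the tags $0$ and half $1$.

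Initially $v$ is all ones, $\sigma$ is uniform, and $\xi$ is uniform on $z^{-1}(1)$. At step $h\le2n$, action $a$ produces the next state by the following independent draws.

- The vector $\sigma'$ is uniform.
- The tag $\xi'$ is uniform among the tags with label $z(\xi)\mathbf 1\{a=\sigma_\theta\}$.
- If $a=\sigma_i$, then $v_i'=v_i$.
- If $a\ne\sigma_i$, then $v_i'=0$ when $h>n$ and $z(\xi)=0$. Otherwise $v_i'$ is a uniform sign.

From layer $2n+1$ the process moves to *win* with probability $(1+v_\theta)/2$, and otherwise to *lose*.

**Completeness.** For $h\le2n+1$, let $\Pi_h$ consist of the rules $\pi_i(s)=\sigma_i$. Let $\Pi_H$ contain one arbitrary rule. Set $\mathcal Q_H=\{R\}$ and $\mathcal Q_{2n+1}=\{(1+v_i)/2:i\le m\}$. For $h\le2n$, set
$$\mathcal Q_h=\Big\{\tfrac12+2^{-r}v_i\mathbf 1\{a=\sigma_i\}:\ i\le m,\ 1\le r\le2n+1-h\Big\}.$$
The backup of $R$ is $(1+v_\theta)/2\in\mathcal Q_{2n+1}$. At every earlier state, $\mathbb E[v_i'\mid s,a]=v_i\mathbf 1\{a=\sigma_i\}$, so the backups of $\mathcal Q_{2n+1}$ lie in $\mathcal Q_{2n}$. The event $\{\pi_l(s')=\sigma_i'\}$ is independent of $v'$ and has probability $1$ or $1/2$. Each further backup therefore keeps $i$ and increases $r$ by at most one. The classes are complete.

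**Coverage.** For $h\le2n+1$, let $\mu_h$ be the product distribution in which $\sigma$ and $\xi$ are uniform and the $v_i$ are signs with $\mathbb P(v_i=1)=\frac12+2^{-h}$. Let $\mu_H$ be uniform on *win* and *lose*.

The policy that always uses $\pi_\theta$ keeps $z(\xi)=1$ and $v_\theta=1$, so it has value $1$. Under this policy, every other coordinate is independently redrawn with probability $1/2$ at each step. Its state law in layer $h\le2n+1$ is thus $\mu_h$ conditioned on $\{v_\theta=1,\ z(\xi)=1\}$, an event of probability at least $1/4$. In layer $H$ the density ratio is $2$. This proves part 1.

**With resets.** A reset to $\mu_{2n+1}$ reveals $v$, and its outcome reveals $v_\theta$. For $i\ne\theta$, we have $v_i=v_\theta$ with probability at most $(5/8)^2+(3/8)^2=17/32$. A union bound shows that $O(n+\log(1/\delta))$ resets identify $\theta$. This proves part 2.

**Without resets.** Draw $(\theta,z)$ uniformly, and treat a rollout of the output policy as episode $T+1$. Since $2n+2\le4(3/2)^n$, the total number of tags drawn is at most $(T+1)H\le L:=2^n/8$. We modify the experiment in two steps.

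First, replace the tags by independent uniform tags, and track the label as a hidden bit with the same update rule. Suppose the tags seen so far are distinct. Given $\theta$ and the history, their labels are determined, and the unseen tags are exchangeable. In the original experiment, the next tag repeats an old one with probability at most $2L/4^n$. In the modified experiment, it does so with probability at most $L/4^n$. In both, a new tag is uniform over the unseen ones. The experiments can therefore be coupled to agree except with probability $3L^2/4^n=3/64$.

Second, define a null experiment. It always sets mismatched coordinates to zero at steps $h>n$, and it decides the final outcome by a fair coin. Say that index $i$ *survives* a block of steps if $a=\sigma_i$ at every step of the block.

If $\theta$ does not survive steps $1,\dots,n$ of an episode, the hidden bit is $0$ from layer $n+1$ on. If it also fails to survive steps $n+1,\dots,2n$, then $v_\theta=0$ in layer $2n+1$, and the outcome is a fair coin. Thus the modified and null experiments can be coupled to agree unless $\theta$ survives one of these $2(T+1)$ blocks.

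In the null experiment, $\theta$ is independent of the entire interaction. Fix a block and let $Y_r$ count the indices surviving its first $r$ steps. The next vector $\sigma$ is uniform. Whichever action is chosen after seeing it,
$$\mathbb E[Y_{r+1}\mid Y_r]\le\frac{Y_r}2+\frac{\sqrt{Y_r}}2\le\frac{3Y_r+1}4 .$$
Hence $\mathbb EY_n\le1+(3/4)^nm$, and $\theta$ survives the block with probability $\mathbb EY_n/m\le2(3/4)^n$.

The last episode of the null experiment has mean reward $1/2$. Combining the two couplings gives
$$\mathbb EJ(\hat\pi)\le\frac12+4(T+1)\Big(\frac34\Big)^n+\frac3{64}\le\frac12+\frac18+\frac3{64}<\frac34 .$$
This holds on average over the family, and hence for some member. This proves part 3. ∎
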